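# Strategic Decoupling in Quadratic Demand Response with a Fixed Active Set: A Certainty-Equivalence Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demand response aggregators dispatch loads on the basis of reports that consumers are free to distort. Because the loads share one operating cost, each report also affects what the other consumers receive. Munif et al. showed that reporting incentives nevertheless decouple when types are independent, payoffs are quadratic, and the set of dispatched consumers does not depend on the reports. This paper gives a simpler proof of that theorem under the same assumptions. The proof counts degrees. A consumer's payoff is quadratic in the posterior means, so its gain from switching messages is affine in the other consumers' posterior means, which can therefore be replaced by their prior means. The dispatch is never solved for, and no variance is computed. The resulting single-sender game is a special case of the original model. In the same regime, this description also gives short derivations of the known effective costs, bias-minimizing tariff, and welfare decomposition.

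**Index Terms.** Certainty equivalence, cheap talk, demand response, multi-sender games.

## Nomenclature

*Sets and Indices*

- $\mathcal V,\ \mathcal A$: all consumers; active consumers.
- $\Omega_n,\ \boldsymbol\Omega$: type interval of Consumer $n$; product of these intervals.

*Parameters*

- $a,\ b,\ p$: cost coefficients; tariff.
- $\alpha_n,\ \omega_n,\ \mu_n$: satiation parameter; type; prior mean $\mathbb E[\omega_n]$.

*Variables and Functions*

- $\sigma_n,\ \widehat\omega_n$: reporting strategy; posterior mean.
- $\boldsymbol x^*(\boldsymbol v)$: optimal dispatch at posterior means $\boldsymbol v$.
- $\Gamma_n$: mean-type game of Consumer $n$.

## I. Introduction

Efficient demand response (DR) depends on valuations that only the consumers know. An aggregator can ask for them, but a consumer who pays a fixed tariff has reason to shade its answer. When answers are free and cannot be checked, the exchange is a *cheap-talk* game in the sense of Crawford and Sobel [1].

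With several senders, the best report for one of them may depend on how much the others reveal, as it does in the model of McGee and Yang [2]. Munif et al. [3] proved that this dependence is absent from a quadratic DR model with independent types, provided that the set of dispatched consumers is fixed. This is their main structural result [3, Thm. 1], and it is the basis of their equilibrium and tariff analysis. Their proof, the only one known to us, solves for the dispatch, splits a consumer's load into a deterministic part and a random part, and expands the expected payoff in terms of a mean and a variance. A further calculation matches the mean load to the response of an auxiliary receiver. This raises a question: *can the decoupling, and the single-sender game itself, be obtained without these calculations?*

The ideas needed for an answer are classical. Simon [4] and Theil [5] showed that a decision maker with a quadratic objective may replace additive disturbances by their expectations, a principle known as *certainty equivalence*. It is also standard that the solution of a strictly concave quadratic program is affine in the linear coefficients while the binding constraints stay the same (see, e.g., [6]). In cheap talk, Alonso, Dessein, and Matouschek [7] and Rantakari [8] study quadratic two-division models through explicit decision rules that are linear in posterior means. Dai and Merotto [9, App. F.2] compute the gain from one message over another in a linear-quadratic game, using the fact that opponents' posterior means average to the prior mean. A related decoupling for opinion networks appears in [10].

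We apply certainty equivalence directly to the comparison of two messages. The theorem and its three corollaries below are due to [3]. Our contributions are the proofs:

1) *Decoupling by a Degree Count.* We prove the fixed-active-set theorem in full from the observation that differencing a quadratic gives an affine function. No result of [3], or of any other cited work, is invoked.

2) *Direct Identification of the Subgame.* The single-sender game is the original model with the other active consumers' types set to their prior means. This makes it clear why, on a fixed active set, one tariff minimizes the mean-squared bias of all active consumers.

Section II recalls the model, and Section III proves the theorem. Section IV states the corollaries, whose proofs are in the appendices. Section V concludes.

**Notation.** Vectors are bold, and $\boldsymbol 1$ is the all-ones vector. We write $\mathcal A_{-n}=\mathcal A\setminus\{n\}$. Once $n$ is fixed, $(t,\boldsymbol w)$ is the vector with $n$th coordinate $t$ and remaining coordinates $\boldsymbol w$.

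## II. Strategic Communication Model

### A. System Model

The model is that of [3]. The consumers $n\in\mathcal V=\{1,\dots,N\}$ have independent private types $\omega_n$, each with a known, continuous, positive density on a compact interval $\Omega_n$. Put $\mu_n=\mathbb E[\omega_n]$ and $\boldsymbol\Omega=\prod_n\Omega_n$, so that $\boldsymbol\mu\in\boldsymbol\Omega$.

For a dispatch $\boldsymbol x\in\mathbb R^N_{\ge0}$ with total load $X=\sum_jx_j$, Consumer $n$ and the Aggregator receive

$$u_{\mathrm S,n}(\omega_n,x_n)=(\omega_n-p)x_n-\frac{\alpha_n}{2}x_n^2,\tag{1}$$

$$u_{\mathrm R}(\boldsymbol\omega,\boldsymbol x)=\sum_{j\in\mathcal V}\Big(\omega_jx_j-\frac{\alpha_j}{2}x_j^2\Big)-aX^2-bX.\tag{2}$$

The constants $\alpha_j>0$, $a>0$, $b\ge0$ and the tariff $p$ are commonly known.

### B. Game Timeline and Equilibrium Concept

After the tariff is announced, each consumer learns its type and sends a message $m_n=\sigma_n(\omega_n)$ from a set $\mathbb M$. The Aggregator then chooses the dispatch.

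As in [3], the Aggregator reads Consumer $n$'s message, on or off the equilibrium path, through a *posterior-mean mapping* $\widehat\omega_n:\mathbb M\to\Omega_n$. All mappings are measurable. The pair $(\sigma_n,\widehat\omega_n)$ is *consistent* if it obeys Bayes' rule, that is, if $\widehat\omega_n(m_n)=\mathbb E[\omega_n\mid m_n]$ almost surely. By independence, this also equals $\mathbb E[\omega_n\mid\boldsymbol m]$. We write $\widehat{\boldsymbol\omega}$ for the random vector $(\widehat\omega_j(m_j))_{j\in\mathcal V}$.

Since (2) is affine in the types, an Aggregator with posterior means $\boldsymbol v$ chooses

$$\boldsymbol x^*(\boldsymbol v)=\arg\max_{\boldsymbol x\ge0}\,u_{\mathrm R}(\boldsymbol v,\boldsymbol x).\tag{3}$$

The maximizer exists and is unique because the objective is a strictly concave quadratic. The expected payoff of type $\omega_n$ from a message $m$ is thus

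$$U_n(\omega_n,m)=\mathbb E_{\boldsymbol\omega_{-n}}\Big[u_{\mathrm S,n}\big(\omega_n,\,x_n^*(\widehat\omega_n(m),\widehat{\boldsymbol\omega}_{-n})\big)\Big].\tag{4}$$

By independence, this expectation is taken under the other consumers' priors, whatever the value of $\omega_n$.

**Definition 1 (Perfect Bayesian Equilibrium).** Consistent pairs $(\sigma_n,\widehat\omega_n)_{n\in\mathcal V}$, together with the dispatch (3), form a *perfect Bayesian equilibrium* (PBE) if $\sigma_n(\omega_n)$ maximizes $U_n(\omega_n,\cdot)$ for every $n$ and every $\omega_n$.

## III. Dispatch Participation and Strategic Decoupling

### A. Fixed Active Sets and the Mean-Type Game

**Definition 2 (Fixed Active Set [3]).** A set $\mathcal A\subseteq\mathcal V$ is a *fixed active set* if $\{j:x_j^*(\boldsymbol v)>0\}=\mathcal A$ for all $\boldsymbol v\in\boldsymbol\Omega$. Consumers outside $\mathcal A$ are *inactive*.

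This covers both full participation ($\mathcal A=\mathcal V$) and partial participation ($\mathcal A\subsetneq\mathcal V$).

**Definition 3 (Mean-Type Game).** For $n\in\mathcal A$, the game $\Gamma_n$ is obtained from the model of Section II by deleting the inactive consumers and replacing the type of each $j\in\mathcal A_{-n}$ by the known constant $\mu_j$.

Consumer $n$ is the only sender in $\Gamma_n$, and the others appear only through $(\mu_j,\alpha_j)_{j\in\mathcal A_{-n}}$. Deleting consumers who receive nothing at the optimum does not change the optimum. Hence, at posterior mean $t\in\Omega_n$, the Aggregator of $\Gamma_n$ gives Consumer $n$ the load $x_n^*(t,\boldsymbol\mu_{-n})$.

### B. Strategic Decoupling on a Fixed Active Set

**Theorem 1 (Strategic Decoupling [3, Thm. 1]).** *In the model of Section II, let $\mathcal A$ be a fixed active set and let $n\in\mathcal A$. Fix any mapping $\widehat\omega_n:\mathbb M\to\Omega_n$, and let the other consumers use arbitrary strategies with consistent posterior means. Then, for every type of Consumer $n$, the expected payoff difference between any two messages is the same as in $\Gamma_n$. In particular, its ranking of messages does not depend on the others' strategies.*

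*Hence the game decouples: a profile of consistent pairs is a PBE if and only if, for each $n\in\mathcal A$, the pair $(\sigma_n,\widehat\omega_n)$ is a PBE of the single-sender game $\Gamma_n$.*

*Proof.* For every $\boldsymbol v\in\boldsymbol\Omega$, the inactive loads are zero. The active loads are positive, so they satisfy the first-order conditions

$$\alpha_jx_j+2aX=v_j-b,\qquad j\in\mathcal A.\tag{5}$$

The matrix of this system, $\operatorname{diag}(\alpha_j)_{j\in\mathcal A}+2a\boldsymbol1\boldsymbol1^\top$, is constant and positive definite. Thus $\boldsymbol x^*$ is affine on $\boldsymbol\Omega$. For a fixed type $\omega_n$, the payoff $F(\boldsymbol v)=u_{\mathrm S,n}(\omega_n,x_n^*(\boldsymbol v))$ is therefore a polynomial of degree at most two.

Let the messages $m,m'$ induce the posterior means $t,t'$. The gain

$$\Delta(\boldsymbol w)=F(t,\boldsymbol w)-F(t',\boldsymbol w)$$

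is affine in $\boldsymbol w$, because the monomials of degree two in $\boldsymbol w$ cannot contain $v_n$ and so cancel. Consistency and iterated expectations give $\mathbb E[\widehat{\boldsymbol\omega}_{-n}]=\boldsymbol\mu_{-n}$. Therefore

$$U_n(\omega_n,m)-U_n(\omega_n,m')=\mathbb E\big[\Delta(\widehat{\boldsymbol\omega}_{-n})\big]=\Delta(\boldsymbol\mu_{-n}),\tag{6}$$

and the right-hand side is the payoff difference in $\Gamma_n$.

Each active consumer thus has the same optimal messages in both games, while an inactive consumer earns zero from every message. The statement about equilibria follows. ∎

**Remark 1 (Comparison with the Original Proof).** The proof in [3] is also elementary, and both proofs rest on affine dispatch and iterated expectations. The saving is that the calculations linking these two facts disappear.

| Step | In [3] | Here |
|---|---|---|
| Dispatch | Solved in closed form (App. A) | Only invertibility of (5) is used |
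| Message comparison | Load split into two parts, payoff expanded into mean and variance terms, each term examined (App. C) | A difference of a quadratic is affine |
| Single-sender game | Auxiliary receiver introduced and matched to the mean load by algebra (App. D) | Read off from (6) |

The cancelled monomials are the source of the variance term in [3]. The degree count removes them before any expectation is taken.

**Remark 2 (Scope of the Argument).** The proof of (6) uses only the degree of (1). On a fixed active set, (6) therefore remains valid if Consumer $n$'s payoff is any polynomial of degree at most two in the whole dispatch $\boldsymbol x$, with coefficients depending only on its own type.

**Remark 3 (A Varying Active Set).** The hypothesis on the active set cannot simply be dropped. Numerical evidence of this is given in [3], and the following example is exact.

Take $N=2$, $\alpha_1=\alpha_2=1$, $a=\tfrac12$, $b=0$, and $p=\tfrac52$, with $\omega_1$ uniform on $[3,7]$ and $\omega_2$ uniform on $[0,4]$. Consumer 2 is active exactly when $v_2>v_1/2$, and

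$$x_1^*(\boldsymbol v)=\min\Big\{\frac{v_1}{2},\ \frac{2v_1-v_2}{3}\Big\}.$$

Compare two messages of Consumer 1 that induce the means $6$ and $4$.

- If Consumer 2 reveals nothing, then $v_2=2$. The two loads are $3$ and $2$, so the gain from the higher message is $\omega_1-5$.
- If Consumer 2 reveals which half of $[0,4]$ contains its type, then $v_2$ is $1$ or $3$ with equal probability. The higher message still yields $3$, while the lower yields $2$ or $\tfrac53$. The gain is $\tfrac76\big(\omega_1-\tfrac{103}{21}\big)$.

Every type in $\big(\tfrac{103}{21},5\big)$ reverses its ranking between the two cases.

## IV. Analysis of the Single-Consumer Subgame

The proof of Theorem 1 is complete and uses nothing from this section. We now recover three further results of [3] from the mean-type game.

### A. Effective Cost Coefficients

For $n\in\mathcal A$, set

$$G_n=1+2a\sum_{j\in\mathcal A_{-n}}\frac1{\alpha_j},\qquad a_n^{\mathrm{eff}}=\frac a{G_n},\qquad b_n^{\mathrm{eff}}=b+\frac{2a}{G_n}\sum_{j\in\mathcal A_{-n}}\frac{\mu_j-b}{\alpha_j}.$$

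**Corollary 1 (Effective Receiver [3, Cor. 1]).** *Let $\mathcal A$ be a fixed active set and let $n\in\mathcal A$. In $\Gamma_n$, the load of Consumer $n$ at posterior mean $t\in\Omega_n$ is*

$$x_n^*(t,\boldsymbol\mu_{-n})=\frac{t-b_n^{\mathrm{eff}}}{\alpha_n+2a_n^{\mathrm{eff}}}.\tag{7}$$

*This is the best response of a receiver with utility $\omega_nx_n-(\alpha_n/2+a_n^{\mathrm{eff}})x_n^2-b_n^{\mathrm{eff}}x_n$.*

*Proof.* See Appendix A.

Thus $\Gamma_n$ and the effective game of [3] give the sender the same payoffs and have the same equilibrium reporting strategies.

### B. The Bias-Minimizing Tariff

The *bias* in $\Gamma_n$ is the unconstrained maximizer of (1) minus the load that an informed Aggregator would choose:

$$\beta_n(\omega_n)=\frac{\omega_n-p}{\alpha_n}-x_n^*(\omega_n,\boldsymbol\mu_{-n}).$$

Let $\lambda(\boldsymbol v)=b+2a\sum_jx_j^*(\boldsymbol v)$ be the marginal operating cost at the optimal dispatch.

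**Corollary 2 (Uniform Tariff [3]).** *Let $\mathcal A$ be a fixed active set. For every $n\in\mathcal A$, the unique tariff minimizing $\mathbb E[\beta_n(\omega_n)^2]$ is*

$$p^*=\lambda(\boldsymbol\mu)=\frac{b+2a\sum_{j\in\mathcal A}\mu_j/\alpha_j}{1+2a\sum_{j\in\mathcal A}1/\alpha_j}.\tag{8}$$

*Proof.* See Appendix B.

The tariff is common to all active consumers because every $\Gamma_n$ poses the same dispatch problem when its sender has the mean type.

### C. Welfare and Value of Communication

**Corollary 3 (Welfare Decomposition [3]).** *Let $\mathcal A$ be a fixed active set, and put $c_n=\tfrac12(\alpha_n+2a_n^{\mathrm{eff}})^{-1}$. For every profile of consistent pairs, and hence at every PBE, expected welfare exceeds its no-communication value by*

$$\sum_{n\in\mathcal A}c_n\operatorname{Var}\big(\widehat\omega_n(m_n)\big)\ge0,$$

*and falls short of its full-communication value by $\sum_{n\in\mathcal A}c_n\,\mathbb E[\operatorname{Var}(\omega_n\mid m_n)]$.*

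*Proof.* See Appendix C.

## V. Conclusion

This paper reproved the decoupling theorem of Munif et al. for quadratic DR with independent types and a fixed active set. The gain from changing a message is affine in the other consumers' posterior means, so each active consumer reports as if the others were known to have their mean types. This one observation gives both the invariance of rankings and the single-sender game. Explicit coefficients are needed only for the later formulas. When the active set varies, rankings can depend on the others' strategies, and the equilibria of that regime are not analyzed here.

## Appendix A: Proof of Corollary 1

In terms of the marginal cost, (5) reads

$$\alpha_jx_j^*(\boldsymbol v)=v_j-\lambda(\boldsymbol v),\qquad j\in\mathcal A.\tag{9}$$

Take $\boldsymbol v=(t,\boldsymbol\mu_{-n})$, and substitute (9) for $j\in\mathcal A_{-n}$ into the definition of $\lambda$:

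$$\lambda-b=2ax_n^*+2a\sum_{j\in\mathcal A_{-n}}\frac{(\mu_j-b)-(\lambda-b)}{\alpha_j}.$$

Collecting the terms in $\lambda-b$ gives $\lambda=b_n^{\mathrm{eff}}+2a_n^{\mathrm{eff}}x_n^*$. Equation (9) for $j=n$ now yields (7). This load is positive because $n\in\mathcal A$. It is also the stationary point of the stated strictly concave utility at posterior mean $t$, and hence its maximizer. ∎

## Appendix B: Proof of Corollary 2

By (9),

$$\beta_n(\omega_n)=\frac{\lambda(\omega_n,\boldsymbol\mu_{-n})-p}{\alpha_n}.$$

The function $\lambda$ is affine on $\boldsymbol\Omega$ and does not depend on $p$. The mean square of $\beta_n$ is therefore minimized exactly at $p=\mathbb E[\lambda(\omega_n,\boldsymbol\mu_{-n})]=\lambda(\boldsymbol\mu)$. At $\boldsymbol v=\boldsymbol\mu$, (9) gives $\lambda=b+2a\sum_{j\in\mathcal A}(\mu_j-\lambda)/\alpha_j$, whose solution is (8). ∎

## Appendix C: Proof of Corollary 3

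Since $\boldsymbol x^*$ is affine, $W(\boldsymbol v)=u_{\mathrm R}(\boldsymbol v,\boldsymbol x^*(\boldsymbol v))$ is a polynomial of degree at most two on $\boldsymbol\Omega$. The inactive loads are constant and the active loads satisfy (5), so the chain rule gives $\partial W/\partial v_n=x_n^*(\boldsymbol v)$. The coefficient of $v_n^2$ in $W$ is thus $c_n$ for $n\in\mathcal A$, by (7), and zero otherwise.

Conditioning on the messages shows that expected welfare equals $\mathbb E[W(\widehat{\boldsymbol\omega})]$. The coordinates of $\widehat{\boldsymbol\omega}$ are independent with means $\mu_n$, so

$$\mathbb E[W(\widehat{\boldsymbol\omega})]=W(\boldsymbol\mu)+\sum_{n\in\mathcal A}c_n\operatorname{Var}\big(\widehat\omega_n(m_n)\big).$$

No communication is the case $\widehat{\boldsymbol\omega}=\boldsymbol\mu$, and full communication is the case $\widehat{\boldsymbol\omega}=\boldsymbol\omega$. Both claims follow by subtraction and the law of total variance. ∎

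## References

[1] V. P. Crawford and J. Sobel, "Strategic information transmission," *Econometrica*, vol. 50, no. 6, pp. 1431–1451, 1982.

[2] A. McGee and H. Yang, "Cheap talk with two senders and complementary information," *Games Econ. Behav.*, vol. 79, pp. 181–191, 2013.

[3] H. Munif, C. Zhang, S. Lasaulce, O. Beaude, V. S. Varma, M. Ghogho, and H. V. Poor, "Pricing for information revelation in demand response: A strategic communication approach," arXiv:2603.03560, 2026.

[4] H. A. Simon, "Dynamic programming under uncertainty with a quadratic criterion function," *Econometrica*, vol. 24, no. 1, pp. 74–81, 1956.

[5] H. Theil, "A note on certainty equivalence in dynamic planning," *Econometrica*, vol. 25, no. 2, pp. 346–349, 1957.

[6] A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos, "The explicit linear quadratic regulator for constrained systems," *Automatica*, vol. 38, no. 1, pp. 3–20, 2002.

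[7] R. Alonso, W. Dessein, and N. Matouschek, "When does coordination require centralization?" *Amer. Econ. Rev.*, vol. 98, no. 1, pp. 145–179, 2008.

[8] H. Rantakari, "Governing adaptation," *Rev. Econ. Stud.*, vol. 75, no. 4, pp. 1257–1285, 2008.

[9] Y. Dai and A. Merotto, "When is mediated communication possible?" arXiv:2611.10300, 2026.

[10] H. Munif, A. Couthures, V. S. Varma, S. Lasaulce, and T. Başar, "Network-induced strategic communication in opinion dynamics," arXiv:2607.16036, 2026.
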